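\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{On the growth exponent of the covariance moments in Eldan's stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(A_t)$ be the covariance process in the stochastic localization of an isotropic log-concave measure, in the version of Lee and Vempala. Chen's inequality says that $\E\Tr(A_t^p)$ grows at most like a power of $t$, with an exponent of order $p^2$. We construct a perturbation of the Gaussian measure which shows that, for large $p$, a dimension-free exponent must be at least $cp^{3/2}/\sqrt{\log p}$. Using the KLS theorem, we also prove that the exponent $Cp^{3/2}\sqrt{\log p}$ is valid in every dimension. So the best power of $p$ is $3/2$. For product measures the best exponent is only of order $p\log p$.
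\end{abstract}

{\small\noindent\textbf{AMS Subject Classification:} Primary 52A23; Secondary 60H30}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^n$ with a log-concave density. We say that $\mu$ is isotropic if it has mean zero and covariance $\Id$. For $t\geq0$ and $\theta\in\R^n$ put
\begin{align}
\mu_{t,\theta}(dx)=e^{\langle\theta,x\rangle-t|x|^2/2-\Lambda(t,\theta)}\mu(dx),\nonumber
\end{align}
where $\Lambda$ normalizes the mass (this is always possible for $t>0$). The barycenter and the covariance matrix of $\mu_{t,\theta}$ are $a=\nabla_\theta\Lambda$ and $A=\nabla_\theta^2\Lambda$. Let $X$ have law $\mu$, let $(W_t)$ be an independent Brownian motion, and set $\theta_t=tX+W_t$. Then $(\mu_{t,\theta_t})$ is Eldan's stochastic localization \cite{E13} in the form of Lee and Vempala \cite{LV24}; see \cite{KL24}. We write
\begin{align}
A_t=A(t,\theta_t),\qquad \Phi_p(t)=\E\Tr(A_t^p).\nonumber
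\end{align}

Guan \cite[Corollary 2.4]{G25} deduced from a tail estimate that, for isotropic $\mu$,
\begin{align}
\Phi_p(t)\leq (Cp)^{2p}n,\qquad t\geq0,\ p\geq1.\label{guan}
\end{align}
He also indicated how the KLS conjecture would improve the tail estimate enough to give the bound $(Cp)^pn$ asked for by Klartag and Lehec. The KLS conjecture has since been proved \cite{BKL26,BK26,SZ26}. Our subject is the other inequality discussed in the Appendix of \cite{G25}, the growth estimate
\begin{align}
\Phi_p'(t)\leq \frac{\gamma}{t}\,\Phi_p(t).\label{growth}
\end{align}
That Appendix argues that the method of \cite{G24} cannot reach the conjectured moment bound, because it gives (\ref{growth}) only with $\gamma$ of order $p^2$. We ask how small $\gamma$ can be, whatever the method.

Denote by $\gamma_n(p)$ the least $\gamma$ such that (\ref{growth}) holds for all $t>0$ and all isotropic log-concave $\mu$ on $\R^n$. Below, $p_0$ is a large universal constant.

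\begin{theorem}\label{main}
For $p\geq p_0$ and $n\geq1$,
\begin{align}
cp\Big(\log p+\sqrt{\min\{n,p/\log p\}}\Big)\leq\gamma_n(p)\leq Cp\Big(\log p+\sqrt{\min\{n,p\log p\}}\Big).\nonumber
\end{align}
In particular,
\begin{align}
\frac{cp^{3/2}}{\sqrt{\log p}}\leq\sup_{n}\gamma_n(p)\leq Cp^{3/2}\sqrt{\log p}.\label{dimfree}
\end{align}
\end{theorem}

This determines the order of $\gamma_n(p)$ for $n\leq p/\log p$. Since $\Phi_p$ is additive under products, the best exponent for products of one-dimensional measures is $\gamma_1(p)$, which is of order $p\log p$. So the product exponential measure, the usual test case for the covariance process, is far from extremal here.

A gap of a factor $\log p$ remains in (\ref{dimfree}), and we do not close it. We can close it at times bounded away from zero, in a wide range of dimensions. Define $\gamma^*_n(p)$ in the same way as $\gamma_n(p)$, but with (\ref{growth}) required only for $t\geq1/2$.

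\begin{theorem}\label{sharp}
For $p\geq p_0$ and $n\geq p/\log p$,
\begin{align}
\frac{cp^{3/2}}{\sqrt{\log p}}\leq\gamma^*_n(p)\leq \frac{Cp^{3/2}}{\sqrt{\log(2+p/\log n)}}.\nonumber
\end{align}
Hence $\gamma_n^*(p)$ is of order $p^{3/2}/\sqrt{\log p}$ when $p/\log p\leq n\leq e^{\sqrt p}$.
\end{theorem}

Corollary \ref{test} gives similar bounds for the differential inequality behind Guan's tail estimate. The power $3/2$ in the lower bounds comes from the following example, in which a large eigenvalue is impossible at one time and becomes possible very soon afterwards.

\begin{proposition}\label{example}
There is a universal $m_0$ with the following property. For each $m\geq m_0$ there are an isotropic log-concave measure on $\R^m$, times $\frac12\leq t_1<t_2\leq1$ with $t_2-t_1\leq C/\sqrt m$, and a number $\lambda\in[(1+t_1)^{-1},1]$, such that
\begin{align}
\PP(\|A_{t_1}\|_{op}\leq\lambda)=1,\qquad \PP(\|A_{t_2}\|_{op}\geq\lambda+c)\geq m^{-Cm}.\nonumber
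\end{align}
\end{proposition}

The estimate (\ref{growth}), with $\gamma=Cp^2$ for $p\geq3$, is the main step in Chen's bound for the KLS constant \cite{C21}. One may take $\gamma=p(p-1)$; see Jambulapati, Lee and Vempala \cite[Lemma 17]{JLV22}. For $p=2$ the values $3$ and $2\sqrt2$ were obtained in \cite{KL22} and \cite{JLV22}. These proofs bound the drift of $\Tr(A_t^p)$ pointwise. No pointwise bound can go below the order $p^2$ (see the Appendix), even with the recent dimension-free third moment estimates \cite{CK26,L26,B26}. We know of no earlier upper bound of smaller order.

Our upper bounds use the expectation in an essential way. We regard the averaged drift as a Fisher information and bound it in terms of an entropy. A different reverse inequality of this kind, in Gaussian space, is due to Eldan and Ledoux \cite{EL20}. The proof combines a forward and a backward martingale, an idea of Lyons and Zheng \cite{LZ88}, along the heat flow studied by Klartag and Putterman \cite{KP23}. It is applied to the matrix $\log A_t$, whose trace is used in \cite{KL26}. In Proposition \ref{example} one coordinate is coupled to the norm of the others. Such a coupling was used by Bizeul and by Gao, Ji and Liu to produce a large variance under a deterministic Gaussian tilt; see \cite{GJL26} and the references there.

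The letters $c,C$ stand for positive universal constants which may differ at each appearance. We write $\partial_k=\partial/\partial\theta_k$, and $f[x,y]=(f(x)-f(y))/(x-y)$ with $f[x,x]=f'(x)$. The heat semigroup is $P_vf(y)=\E f(y+\sqrt v\,G)$, where $G$ is a standard Gaussian vector.

\section{Proofs}

We recall some standard facts from \cite{KL24}. In the filtration $(\mathcal F_t)$ of $(\theta_t)$ we have $d\theta_t=a(t,\theta_t)dt+dB_t$ for a Brownian motion $(B_t)$. The generator is therefore
\begin{align}
\LL=\partial_t+\tfrac12\Delta+\langle a,\nabla\rangle.\nonumber
\end{align}
Differentiating $\partial_t\Lambda=-\frac12(\Delta\Lambda+|\nabla\Lambda|^2)$, and using the Brascamp--Lieb inequality for the last assertion, one has
\begin{align}
\LL a=0,\qquad \LL A=-A^2,\qquad 0<A\leq t^{-1}\Id.\label{basic}
\end{align}
Let $\lambda_i$ be the eigenvalues of $A_t$, and let $(u_i)$ be an orthonormal eigenbasis depending measurably on $\theta_t$. Set $\xi_{ij}=(\langle u_i,\partial_kA(t,\theta_t)u_j\rangle)_{k\leq n}$. For $f\in C^2[0,\infty)$, It\^o's formula gives
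\begin{align}
\frac{d}{dt}\E\Tr f(A_t)=\frac12\E\sum_{i,j}f'[\lambda_i,\lambda_j]\,|\xi_{ij}|^2-\E\sum_if'(\lambda_i)\lambda_i^2.\label{ito}
\end{align}
On compact time intervals in $(0,\infty)$, the function $a$ has at most linear growth, and each $\theta$-derivative of $A$ is bounded, being a cumulant of a log-concave measure with bounded covariance. Also $\theta_t$ has all moments. This will justify taking expectations in It\^o's formula.

\subsection{The example and the lower bounds}

\begin{proof}[Proof of Proposition \ref{example}]
\emph{1) The measure.} Let $d=m-1$ and write points of $\R^m$ as $(x_0,x)\in\R\times\R^d$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $R=\sqrt{3d/5}$ and
\begin{align}
\psi(x_0)=\tfrac12e^{3/2}\sin 2x_0-\sin x_0,\qquad \phi(x)=\chi(|x|-R),\qquad h=\psi(x_0)\phi(x).\nonumber
\end{align}
Let $\mu$ have density $1+\varepsilon h$ with respect to the standard Gaussian measure. The function $\psi$ is odd and $\E\psi'(G)=e^{3/2}e^{-2}-e^{-1/2}=0$. So $\psi$ is orthogonal to $1,x_0,x_0^2$ in Gaussian space, and $\mu$ has the Gaussian moments up to order two.

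The quantities $|h|$, $|\nabla h|$ and $\|\nabla^2h\|_{op}$ are bounded by a universal constant, and the same is then true for $P_vh$. We can thus fix a small universal $\varepsilon\in(0,1)$ such that, for all $v\geq0$, we have $|\varepsilon P_vh|\leq\frac12$, $\|\varepsilon\nabla^2P_vh\|_{op}\leq\frac14$ and
\begin{align}
\|\nabla^2\log(1+\varepsilon P_vh)-\varepsilon\nabla^2P_vh\|_{op}\leq C\varepsilon^2\leq\varepsilon/100.\nonumber
\end{align}
The case $v=0$ shows that $\mu$ is an isotropic log-concave probability measure.

Let $v=(1+t)^{-1}$. Completing the square shows that $\Lambda(t,\theta)$ equals $v|\theta|^2/2+\log(1+\varepsilon P_vh(v\theta))$ plus a function of $t$. Hence
\begin{align}
\|A(t,\theta)-v\Id-\varepsilon v^2(\nabla^2P_vh)(v\theta)\|_{op}\leq\varepsilon/100.\label{explicit}
\end{align}
For a constant $L\geq3$, define $v_i=(1+t_i)^{-1}$ by
\begin{align}
\sqrt{v_1d}=R+L,\qquad \sqrt{v_2d}=R-L.\nonumber
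\end{align}
Since $\E(|G|-\sqrt d)^2\leq d^{-1}\mathrm{Var}(|G|^2)=2$ in $\R^d$, we have
\begin{align}
\PP\big(\,\big|\sqrt{v}|G|-\sqrt{vd}\,\big|\geq L-1\big)\leq 2(L-1)^{-2},\qquad v\leq1.\label{shell}
\end{align}
We fix $L$ in the next step and then take $m_0$ large. Then $v_1,v_2\in[\frac12,\frac23]$ and $v_1-v_2=4RL/d\leq\varepsilon/100$. In particular $t_1,t_2\in[\frac12,1]$ and $t_2-t_1\leq C/\sqrt m$.

\medskip
\emph{2) The time $t_1$.} By Anderson's inequality and (\ref{shell}), for every $y\in\R^d$,
\begin{align}
\PP(|y+\sqrt{v_1}G|\leq R+1)\leq\PP(\sqrt{v_1}|G|\leq R+1)\leq2(L-1)^{-2}.\nonumber
\end{align}
The Hessian of $h$ vanishes for $|x|>R+1$. So $\|\nabla^2P_{v_1}h\|_{op}\leq C(L-1)^{-2}\leq1/100$ everywhere, for a suitable universal $L$. By (\ref{explicit}),
\begin{align}
\|A(t_1,\theta)\|_{op}\leq\lambda:=v_1+\varepsilon/50,\qquad\theta\in\R^m.\nonumber
\end{align}

\emph{3) The time $t_2$.} If $|y|\leq1$, then (\ref{shell}) gives
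$P_{v_2}\phi(y)\geq\PP(\sqrt{v_2}|G|\leq R-1)\geq\frac12$.
Also $(P_{v_2}\psi)''(\pi/2)=e^{-v_2/2}>0.7$, so $(P_{v_2}\psi)''\geq\frac12$ within a universal distance $c_1\in(0,1)$ of $\pi/2$. Let
\begin{align}
\Omega=\{(y_0,y):\ |y_0-\pi/2|\leq c_1,\ |y|\leq1\}.\nonumber
\end{align}
If $v_2\theta\in\Omega$, the first diagonal entry in (\ref{explicit}) shows that
\begin{align}
\|A(t_2,\theta)\|_{op}\geq v_2+\varepsilon/16-\varepsilon/100\geq\lambda+\varepsilon/50.\nonumber
\end{align}
If $X$ were standard Gaussian, $v_2\theta_{t_2}$ would have law $N(0,(1-v_2)\Id)$. As $1+\varepsilon h\geq\frac12$, the true density of $v_2\theta_{t_2}$ is at least half of this Gaussian density, hence at least $C^{-m}$ on $\Omega$. Finally, $\Omega$ contains a cube of side $c/\sqrt m$. So $\PP(v_2\theta_{t_2}\in\Omega)\geq m^{-Cm}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{sharp}]
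Let $m=\min\{n,\lfloor c_2p/\log p\rfloor\}$, with $c_2$ a small universal constant, and suppose first that $m\geq m_0$. Take the product of $\lfloor n/m\rfloor\geq n/(2m)$ copies of the measure in Proposition \ref{example} and of a standard Gaussian measure in the remaining coordinates. Its covariance process is block diagonal, and the Gaussian block is $(1+t)^{-1}\Id$. Thus $\Phi_p(t_1)\leq n\lambda^p$ and
\begin{align}
\frac{\Phi_p(t_2)}{\Phi_p(t_1)}\geq\frac{(1+c)^p}{2m}\,m^{-Cm}\geq e^{cp},\label{jump}
\end{align}
because $m\log m\leq c_2p$. By the mean value theorem, $t\Phi_p'(t)\geq cp\sqrt m\,\Phi_p(t)$ at some $t\in[\frac12,1]$. So $\gamma_n(p)\geq\gamma_n^*(p)\geq cp\sqrt m$. For large $p_0$ this covers all $n\geq m_0$, and in particular the range of Theorem \ref{sharp}. In the Appendix we show that $\gamma_n(p)\geq cp\log p$ for every $n$. This supplies the other term in Theorem \ref{main} and also covers $n<m_0$.
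\end{proof}

\subsection{An entropy bound for the averaged drift}

Here $\mu$ is log-concave but need not be isotropic. We use the KLS theorem \cite[Theorem 1.1]{BKL26}: for an isotropic log-concave vector $Z$ in any dimension and a locally Lipschitz $g$ with $g(Z)\in L^2$,
\begin{align}
\mathrm{Var}\,g(Z)\leq C\,\E|\nabla g(Z)|^2.\label{kls}
\end{align}
Call a finite family of matrices $(U_\alpha)$ \emph{admissible} if $\sum_\alpha|U_\alpha u|^2\leq C|u|^2$ for all $u$, with a universal $C$. Set
\begin{align}
V_k=\partial_k\log A,\qquad 1\leq k\leq n.\nonumber
\end{align}

\begin{lemma}\label{log}
For $t\geq1$ and every $\theta$, the families $(V_k)_k$, $(\partial_jV_k)_{j,k}$ and $(\LL V_k)_k$ are admissible. Each further $\theta$-derivative of these matrices is bounded by a constant depending only on $n$ and on its order.
\end{lemma}

\begin{proof}
Let $Z$ be the image of $\mu_{t,\theta}$ under $x\mapsto A^{-1/2}(x-a)$, and let $\kappa_3,\kappa_4$ be its cumulant tensors. For symmetric matrices $M,M'$ and a symmetric $3$-tensor $\Xi$,
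\begin{align}
\langle\kappa_3,u\otimes M\rangle&=\mathrm{Cov}(\langle u,Z\rangle,\langle MZ,Z\rangle),\nonumber\\
\langle\kappa_4,M\otimes M'\rangle&=\mathrm{Cov}(\langle MZ,Z\rangle,\langle M'Z,Z\rangle)-2\Tr(MM'),\nonumber\\
\langle\kappa_4,u\otimes\Xi\rangle&=\mathrm{Cov}(\langle u,Z\rangle,g(Z)),\qquad g(z)=\Xi(z,z,z)-3\sum_j\Xi(z,e_j,e_j).\nonumber
\end{align}
By (\ref{kls}), $\mathrm{Var}\langle MZ,Z\rangle\leq C\|M\|_{HS}^2$ and
$\mathrm{Var}\,g(Z)\leq C\sum_k\mathrm{Var}\,\Xi(e_k,Z,Z)\leq C\|\Xi\|_{HS}^2$.
So the three bilinear forms have norm at most $C$ with respect to the Euclidean norms. Since cumulants are symmetric, this remains true for nonsymmetric arguments.

Define the symmetric matrices
\begin{align}
T_k&=A^{-1/2}(\partial_kA)A^{-1/2}=\kappa_3(\cdot,\cdot,A^{1/2}e_k),\nonumber\\
Q_{jk}&=A^{-1/2}(\partial_j\partial_kA)A^{-1/2}=\kappa_4(\cdot,\cdot,A^{1/2}e_j,A^{1/2}e_k).\nonumber
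\end{align}
As $A\leq\Id$, the three bounds show that $(T_k)$ and $(Q_{jk})$ are admissible and that, for vectors $x_1,\dots,x_n$,
\begin{align}
\Big|\sum_jT_jx_j\Big|^2+\sum_k\Big|\sum_jQ_{jk}x_j\Big|^2\leq C\sum_j|x_j|^2.\label{row}
\end{align}

For $z>0$ put $K=K_z=A^{1/2}(A+z)^{-1}$ and $S=S_z=A(A+z)^{-1}$. Differentiating $\log A=\int_0^\infty((1+z)^{-1}-(A+z)^{-1})dz$ and using (\ref{basic}), we obtain
\begin{align}
V_k&=\int_0^\infty KT_kK\,dz,\nonumber\\
\partial_jV_k&=\int_0^\infty K(Q_{jk}-T_jST_k-T_kST_j)K\,dz,\nonumber\\
\LL\log A&=-A-\sum_j\int_0^\infty KT_jST_jK\,dz.\nonumber
\end{align}
Since $\LL\partial_k=\partial_k\LL-\sum_jA_{kj}\partial_j$, it follows that
\begin{align}
\LL V_k&=-A^{1/2}T_kA^{1/2}-\sum_jA_{kj}V_j-\int_0^\infty KN_kK\,dz,\nonumber\\
N_k&=\sum_j\big(Q_{jk}ST_j+T_jSQ_{jk}-T_kST_jST_j-T_jST_kST_j-T_jST_jST_k\big).\nonumber
\end{align}
The first two terms of $\LL V_k$ are admissible because $A\leq\Id$. For each $z$, the families between the two factors $K$ are admissible. To see this, remove the factors from left to right, using $\|S\|_{op}\leq1$, (\ref{row}) and the admissibility of $(T_k)$ and $(Q_{jk})$. For instance,
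\begin{align}
\sum_k\Big|\sum_jT_jST_kST_ju\Big|^2\leq C\sum_{j,k}|T_kST_ju|^2\leq C\sum_j|T_ju|^2\leq C|u|^2.\nonumber
\end{align}
Finally $\int_0^\infty K_z^2dz=\Id$, so $u\mapsto(K_zu)_{z>0}$ is an isometry into $L^2(dz)$ and its adjoint is a contraction. Hence, for admissible families $(U_{\alpha,z})_\alpha$,
\begin{align}
\sum_\alpha\Big|\int_0^\infty K_zU_{\alpha,z}K_zu\,dz\Big|^2\leq\int_0^\infty\sum_\alpha|U_{\alpha,z}K_zu|^2dz\leq C|u|^2.\nonumber
\end{align}
This proves the first assertion. Further derivatives have the same form, with higher cumulants of $Z$. These are bounded in terms of $n$ and their order.
\end{proof}

The density of $\theta_t$ is $(2\pi t)^{-n/2}e^{\Lambda(t,\theta)-|\theta|^2/(2t)}$, and its logarithmic gradient is $b=a-\theta/t$. By a \emph{field} we mean an $n$-tuple $U=(U_k)$ of functions on $[1,2]\times\R^n$ with values in the symmetric $N\times N$ matrices, which are bounded and continuous together with their $\theta$-gradients. Put
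\begin{align}
\delta U=-\sum_k(\partial_kU_k+b_kU_k).\nonumber
\end{align}
For a bounded matrix-valued $C^1$ function $g$ with bounded gradient, integration by parts gives
\begin{align}
\E\Tr(g\,\delta U)(t,\theta_t)=\sum_k\E\Tr(\partial_kg\,U_k)(t,\theta_t).\label{ibp}
\end{align}
By (\ref{basic}), $\LL b=-b/t$ and $\nabla b=A-t^{-1}\Id$. Therefore
\begin{align}
\LL\sum_k\partial_kV_k&=\sum_k\partial_k\LL V_k-\sum_{j,k}A_{jk}\partial_jV_k,\nonumber\\
\LL\sum_kb_kV_k&=\sum_kb_k\LL V_k+\sum_{j,k}A_{jk}\partial_jV_k+t^{-1}\delta V.\nonumber
\end{align}
Adding these identities, we get
\begin{align}
\LL(t\,\delta V)=t\,\delta(\LL V).\label{commute}
\end{align}

\begin{lemma}\label{entropy}
Let $\nu$ be a bounded measurable function on $\R^n$ with values in the positive semidefinite $N\times N$ matrices, such that $\E\Tr\nu(\theta_1)=1$. Put $H(\nu)=\E\Tr(\nu\log(N\nu))(\theta_1)$. Then for every field $U$,
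\begin{align}
\Big(\int_1^2\E\Tr\big(\nu(\theta_1)\,\delta U(t,\theta_t)\big)dt\Big)^2\leq2H(\nu)\int_1^2\sum_k\E\Tr\big(\nu(\theta_1)U_k(t,\theta_t)^2\big)dt.\nonumber
\end{align}
\end{lemma}

\begin{proof}
Replacing $\nu$ by $(1-\eta)\nu+\eta\Id/N$ and letting $\eta\to0$ at the end, we may assume that $\nu$ is uniformly positive definite. By time inversion, $Y_s=s\theta_{1/s}$ is a Brownian motion started at $X$. Hence $\E[\nu(\theta_1)|\theta_t]=\nu_t(\theta_t)$ for $t>1$, where $\nu_t(\theta)=(P_{1-1/t}\nu)(\theta/t)$. Set
\begin{align}
I_t=\sum_k\E\Tr(\partial_k\nu_t\;\partial_k\log\nu_t)(\theta_t).\nonumber
\end{align}
Apply It\^o's formula to the function $M\mapsto\Tr M\log(NM)$ and the bounded martingale $(P_{1-s}\nu)(Y_s)$, $\frac12\leq s<1$. After the substitution $s=1/t$ we get
\begin{align}
\frac12\int_1^2I_t\,dt=H(\nu)-\E\Tr(\nu_2\log(N\nu_2))(\theta_2)\leq H(\nu),\label{debruijn}
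\end{align}
where we used $x\log(Nx)\geq x-1/N$.

Work at one point in an eigenbasis of $\nu_t$, with eigenvalues $\rho_i$. The logarithmic mean is at most the arithmetic mean, that is, $1/\log[\rho_i,\rho_j]\leq(\rho_i+\rho_j)/2$. So
\begin{align}
\big(\Tr(\partial_k\nu_t\,U_k)\big)^2&\leq\Big(\sum_{i,j}\log[\rho_i,\rho_j](\partial_k\nu_t)_{ij}^2\Big)\Big(\sum_{i,j}\frac{\rho_i+\rho_j}{2}(U_k)_{ij}^2\Big)\nonumber\\
&=\Tr(\partial_k\nu_t\;\partial_k\log\nu_t)\,\Tr(\nu_tU_k^2).\nonumber
\end{align}
In both integrals of the lemma we may replace $\nu(\theta_1)$ by $\nu_t(\theta_t)$. The result now follows from (\ref{ibp}), the Cauchy--Schwarz inequality and (\ref{debruijn}).
\end{proof}

Fix $t>0$ and a nondecreasing $\varphi\in C^1[0,\infty)$ which is positive on $(0,\infty)$. With the notation of (\ref{ito}), define
\begin{gather}
\pi_i=\frac{\varphi(\lambda_i)}{\E\Tr\varphi(A_t)},\qquad H=\E\sum_i\pi_i\log(n\pi_i),\qquad \sigma=t\,\E\sum_i\pi_i\frac{|\xi_{ii}|^2}{\lambda_i^2},\nonumber\\
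J=\frac{t}{\E\Tr\varphi(A_t)}\,\E\sum_{i,j}\varphi[\lambda_i,\lambda_j]\log[\lambda_i,\lambda_j]\,|\xi_{ij}|^2.\nonumber
\end{gather}

\begin{proposition}\label{key}
For every integer $r\geq1$,
\begin{align}
J^2\leq C\,\frac{H+(r-1)\log n}{\log\big(2+(\sigma+1/r)^{-1}\big)}.\label{key1}
\end{align}
In particular $J\leq C\sqrt H$. Moreover,
\begin{align}
J\leq C\sqrt n+\sqrt{\sigma(4H+2n)}.\label{key2}
\end{align}
\end{proposition}

\begin{proof}
Replacing $X$ by $\sqrt tX$ and $\varphi$ by $\varphi(\cdot/t)$ moves the time $t$ to $1$ and preserves $H,\sigma,J$. So we assume that $\pi_i,u_i,\lambda_i,\xi_{ij}$ are taken at time $1$, and we use $t$ for a variable in $[1,2]$. The formula for the derivative of a matrix function and (\ref{ibp}) give
\begin{align}
J=\frac{\sum_k\E\Tr(\partial_k\varphi(A)\,V_k)(1,\theta_1)}{\E\Tr\varphi(A_1)}=\E\sum_i\pi_i\langle u_i,\delta V(1,\theta_1)u_i\rangle.\label{J}
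\end{align}

\emph{1) Tensor powers.} Let $N=n^r$. On $(\R^n)^{\otimes r}$, let $\nu=\nu(\theta_1)$ be the matrix with eigenvalue $\pi_i$ on $u_i^{\otimes r}$, $i\leq n$, and zero on the orthogonal complement. Then $H(\nu)=H+(r-1)\log n$. For a symmetric $n\times n$ matrix $M$, let $\widehat M$ be the average of the $r$ matrices $\Id\otimes\cdots\otimes M\otimes\cdots\otimes\Id$. For a unit vector $u$,
\begin{align}
\langle u^{\otimes r},\widehat Mu^{\otimes r}\rangle=\langle u,Mu\rangle,\qquad|\widehat Mu^{\otimes r}|^2=\frac1r|Mu|^2+\frac{r-1}{r}\langle u,Mu\rangle^2\leq|Mu|^2.\label{tensor}
\end{align}
Consider the process $\zeta_{i}(t)=(\langle u_i,V_k(t,\theta_t)u_i\rangle)_{k}$. It starts at $\zeta_i(1)=\xi_{ii}/\lambda_i$. By Lemma \ref{log}, its drift has Euclidean norm at most $C$ and its diffusion matrix has Hilbert--Schmidt norm at most $C$. Thus
\begin{align}
\E\big[|\zeta_i(t)|^2\,\big|\,\mathcal F_1\big]\leq2|\xi_{ii}|^2/\lambda_i^2+C(t-1).\nonumber
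\end{align}
Put $\eta=\min\{1,\sigma+1/r\}$. Together with (\ref{tensor}) and Lemma \ref{log}, this yields
\begin{align}
\sum_k\E\Tr\big(\nu\,\widehat{V_k}(t,\theta_t)^2\big)\leq C(\eta+t-1),\qquad\sum_k\E\Tr\big(\nu\,\widehat{\LL V_k}(t,\theta_t)^2\big)\leq C.\label{small}
\end{align}

\emph{2) Proof of (\ref{key1}).} Let
\begin{align}
\ell=\log(1+1/\eta),\qquad w(t)=\frac1\ell\log\frac{1+\eta}{\eta+t-1},\qquad U=t\,(w'V+w\,\LL V).\nonumber
\end{align}
Then $w(1)=1$, $w(2)=0$, and $U$ is a field by Lemma \ref{log}. By (\ref{commute}), $\LL(wt\,\delta V)=\delta U$. The gradient of $\delta V$ has at most linear growth, so It\^o's formula gives
\begin{align}
\delta V(1,\theta_1)=-\E\Big[\int_1^2\delta U(t,\theta_t)\,dt\,\Big|\,\mathcal F_1\Big].\nonumber
\end{align}
By (\ref{J}) and (\ref{tensor}), $J=-\int_1^2\E\Tr(\nu\,\delta\widehat U(t,\theta_t))dt$. Lemma \ref{entropy} and (\ref{small}) now show that
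\begin{align}
J^2\leq CH(\nu)\int_1^2\big(w'(t)^2(\eta+t-1)+w(t)^2\big)dt\leq CH(\nu)\Big(\frac1\ell+\frac2{\ell^2}\Big).\nonumber
\end{align}
In the last step we used $0\leq w(t)\leq\ell^{-1}|\log(t-1)|$. Since $\ell\geq\frac12\log(2+(\sigma+1/r)^{-1})$, this proves (\ref{key1}).

\medskip
\emph{3) Proof of (\ref{key2}).} By Lemma \ref{log}, $|\sum_k\langle u_i,\partial_kV_k\,u_i\rangle|\leq C\sqrt n$. Put $\Pi=\sum_i\pi_i$. Then (\ref{J}) and the Cauchy--Schwarz inequality give
\begin{align}
J\leq C\sqrt n+\big(\sigma\,\E\,\Pi|b(1,\theta_1)|^2\big)^{1/2}.\nonumber
\end{align}
We have $\E\Pi=1$, and $\E\,\Pi\log\Pi\leq H$ by convexity. Also $b(1,\theta_1)=-\E[W_1|\theta_1]$, so $\E e^{|b(1,\theta_1)|^2/4}\leq2^{n/2}$. The variational formula for the entropy gives $\E\,\Pi|b(1,\theta_1)|^2\leq4H+2n$.
\end{proof}

\subsection{The upper bounds}

From now on $\mu$ is isotropic. By Jensen's inequality,
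\begin{align}
H\leq\log\Big(n\,\E\sum_i\pi_i^2\Big)=\log\frac{n\,\E\Tr(\varphi(A_t)^2)}{(\E\Tr\varphi(A_t))^2}.\label{renyi}
\end{align}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{sharp}]
Take $\varphi(x)=x^p$. For $x>y>0$ we have $x^{p-1}-y^{p-1}\leq(x^p-y^p)/x$ and $\log[x,y]\geq1/x$. So $\varphi'[x,y]\leq p\,\varphi[x,y]\log[x,y]$. We insert this in (\ref{ito}). Keeping only the terms $i=j$ in $J$ gives a second inequality:
\begin{align}
\frac{t\Phi_p'(t)}{\Phi_p(t)}\leq\frac p2\,J,\qquad\sigma\leq\frac Jp.\label{reduce}
\end{align}

Next we estimate $H$. By (\ref{ito}), $\Phi_1'=-\Phi_2$. So (\ref{guan}) gives $\Phi_1(t)\geq n/2$ for $t\leq c$, and $A_t\leq t^{-1}\Id$ shows that $t\Phi_1(t)$ is nondecreasing. Hence $\Phi_1(t)\geq cn/(1+t)$, and $\Phi_p(t)\geq n(c/(1+t))^p$ by Jensen's inequality. On the other hand, $\Phi_{2p}(t)\leq n\min\{Cp^2,1/t\}^{2p}$ by (\ref{guan}) and (\ref{basic}). Thus (\ref{renyi}) gives
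\begin{align}
H\leq Cp\log p\quad(t>0),\qquad H\leq Cp\quad(t\geq1/2).\nonumber
\end{align}

By Proposition \ref{key}, $J\leq C\sqrt{p\log p}$ in every dimension. If $n\leq p\log p$, then (\ref{key2}) and $\sigma\leq J/p$ give
\begin{align}
J\leq C\sqrt n+(4H+2n)/p\leq C(\sqrt n+\log p).\nonumber
\end{align}
With (\ref{reduce}), this proves Theorem \ref{main}.

Now let $t\geq1/2$ and $n\geq p/\log p$. Then $J\leq C\sqrt p$, so $\sigma\leq C/\sqrt p$. Choose $r=1+\lfloor p/\log n\rfloor$. Then $(r-1)\log n\leq p$ and $\sigma+1/r\leq C/\sqrt r$. By (\ref{key1}), $J^2\leq Cp/\log(2+r)$, which proves Theorem \ref{sharp}.
\end{proof}

The tail estimate of \cite{G25} uses increasing $C^2$ functions $f$ such that, for some $D>4$, $r_0\in[\frac73,\frac83]$ and $\beta\in[\frac1{20},\frac15]$,
\begin{align}
f(x)=e^{D(x-r_0)}\ \ (x\leq r_0-D^{-1}),\qquad f(x)=\beta x^2\ \ (x\geq r_0),\qquad|f''|\leq D^2f.\label{f}
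\end{align}
Lemma 2.2 there bounds the logarithmic derivative of $F(t)=\E\Tr f(A_t)$ by $C(t^{-1}+D^2t^{-1/2})$ for $t\leq1$. Remark 2.3 there improves this to $C(t^{-1}+D^2)$ under (\ref{kls}). On the time interval $[\frac12,1]$, the best power of $D$ is in fact $3/2$.

\begin{corollary}\label{test}
Let $f$ be as in (\ref{f}). For every isotropic log-concave $\mu$,
\begin{align}
F'(t)\leq CD^{3/2}t^{-1}F(t),\qquad t>0.\nonumber
\end{align}
If $D\geq p_0$ and $n\geq D/\log D$, there are an isotropic log-concave $\mu$ on $\R^n$ and a time $t\in[\frac12,1]$ with $F'(t)\geq cD^{3/2}(\log D)^{-1/2}F(t)$.
\end{corollary}

\begin{proof}
Let $\varphi(x)=(1+x^2)/(1+e^{-D(x-r_0)})$. On $[0,r_0]$, both $f$ and $\varphi$ are comparable to $e^{D(x-r_0)}$, and $\varphi'(x)\geq\frac D4e^{D(x-r_0)}$. On $[r_0,\infty)$, both are comparable to $x^2$, and $\varphi'(x)\geq x$. In particular $f''\leq CD\varphi'$. We claim that
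\begin{align}
f'[x,y]\leq CD\,\varphi[x,y]\log[x,y],\qquad x\geq y>0.\nonumber
\end{align}
For $x\leq2r_0$ this follows from $\log[x,y]\geq1/(2r_0)$. For $x>2r_0$ it follows from $f'[x,y]\leq4\beta$, $\varphi[x,y]\geq x/4$ and $\log[x,y]\geq1/x$. By (\ref{ito}) and Proposition \ref{key},
\begin{align}
tF'(t)\leq CDJ\,F(t)\leq CD\sqrt H\,F(t).\nonumber
\end{align}
Since $\varphi\geq\frac12e^{-3D}$ and $\E\Tr(\varphi(A_t)^2)\leq2n+2\Phi_4(t)\leq Cn$, the bound (\ref{renyi}) gives $H\leq CD$. This proves the first assertion.

For $t\geq\frac12$ all eigenvalues of $A_t$ are at most $2<r_0-D^{-1}$, so $F(t)=e^{-Dr_0}\E\Tr e^{DA_t}$. Take the product measure of (\ref{jump}) with $m=\lfloor c_2D/\log D\rfloor$. Then $F(t_2)/F(t_1)\geq e^{cD}m^{-Cm}/(2m)\geq e^{cD/2}$ if $c_2$ is small. The mean value theorem gives the second assertion.
\end{proof}

\section{Appendix}

We show that $\gamma_n(p)\geq cp\log p$ for $p\geq p_0$. We use the product exponential measure, whose large covariance eigenvalues are discussed in \cite{KL24}. By additivity it suffices to take $n=1$. Translations do not affect $A_t$, so let $X$ be a standard exponential variable. Then $\mu_{t,\theta}$ has density proportional to $e^{-(1-\theta)x-tx^2/2}$ on $(0,\infty)$.

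If $\theta\leq\frac12$, this law is stochastically dominated by the exponential law of rate $\frac12$, so $A(t,\theta)\leq8$. Moreover,
\begin{align}
\PP(\theta_t>\tfrac12)\leq\PP(tX>\tfrac14)+\PP(W_t>\tfrac14)\leq2e^{-1/(32t)}.\nonumber
\end{align}
If $\theta\geq1$, the law is that of a Gaussian variable with nonnegative mean and variance $1/t$, conditioned to be positive. Its density is at most $\sqrt t$, so its variance is at least $1/(12t)$. Also $\PP(\theta_t\geq1)\geq\frac12e^{-1/t}$. Therefore
\begin{align}
\tfrac12(12t)^{-p}e^{-1/t}\leq\Phi_p(t)\leq8^p+2t^{-p}e^{-1/(32t)}.\nonumber
\end{align}
For $s=(128\,p\log p)^{-1}$ and large $p$, this gives $\Phi_p(s)\leq9^p$ and $\Phi_p(256s)\geq p^{p/2}$. Integrating (\ref{growth}), we obtain $256^{\gamma_1(p)}\geq(\sqrt p/9)^p$, as required.

The same example shows the limit of pointwise estimates. At $\theta=1$ the measure $\mu_{t,\theta}$ is a half-Gaussian law. Its variance is $c_3t^{-1}$ and its third central moment is $c_4t^{-3/2}$, with universal $c_3,c_4>0$. At this point
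\begin{align}
\LL(A^p)=\Big(\frac{c_4^2}{2c_3^2}\,p(p-1)-c_3p\Big)\frac{A^p}{t}.\nonumber
\end{align}
So the order $p^2$ is attained before the expectation is taken, already in dimension one.

\end{document}
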